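# On the Number of Length-Squared Samples Needed by the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates an $n\times n$ Gram matrix $G$ by $CW_k^+C^T$, where $C$ holds sampled and rescaled columns of $G$ and $W$ is their intersection with the corresponding rows. Drineas and Mahoney asked whether sampling columns in proportion to their squared lengths gives

$$\|G-CW_k^+C^T\|_\xi\le\|G-G_k\|_\xi+\epsilon\|G\|_F,\qquad \xi=2,F.$$

We determine how many samples this takes, for small $\epsilon$ and a small fixed failure probability. In the worst case over $G$ and $k$ the answer is $\Theta(n/\epsilon^2)$. Our main result is that no other treatment of the eigenvalues of $W$ removes the dependence on $n$. Suppose that $W_k^+$ is replaced by the best matrix that commutes with $W$, chosen with full knowledge of $G$. Then, for $k\ge3$ and large $n$, the number of samples is $\Theta(\sqrt n/\epsilon^2)$ in the spectral norm and $\Theta(\sqrt{nk}/\epsilon^2)$ in the Frobenius norm. Lower bounds of order $\sqrt n$ and $\sqrt{nk}$ hold for every distribution that ignores the labels of the data points. In contrast, if we clip the entries of $W$ and discard its small eigenvalues, then $O(\epsilon^{-2}\log(1/\epsilon))$ and $O(k\epsilon^{-2}\log(k/\epsilon))$ samples suffice, and the approximation is positive semidefinite of rank at most $k$.

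## 1 Introduction

### 1.1 Background

Kernel methods work with a symmetric positive semidefinite (SPSD) matrix $G\in\mathbb R^{n\times n}$ that is often too large to factor. The Nyström method [17] replaces it by $CUC^T$. Here $C$ consists of $c$ rescaled columns of $G$, and the $c\times c$ *core* $U$ is computed from the rescaled principal submatrix $W$ on the same indices.

Drineas and Mahoney [7] analyzed the core $U=W_k^+$, the generalized inverse of the best rank-$k$ approximation to $W$. They showed that $O(k/\epsilon^4)$ columns, drawn with the *diagonal* probabilities $G_{ii}/\mathbf{Tr}(G)$, give additional error $\epsilon\,\mathbf{Tr}(G)$. (Their statement prints $G_{ii}^2$ where the proof uses $G_{ii}$. We follow the proof.)

The trace can exceed $\|G\|_F$ by a factor $\sqrt n$. Drineas and Mahoney suggested that this loss is due to their probabilities, which disregard correlations between data points. Their first open problem is to use the *length-squared* probabilities of [9],

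$$p_i=|G^{(i)}|^2/\|G\|_F^2, \tag{1}$$

and to prove, for $U=W_k^+$, that

$$\|G-CUC^T\|_\xi\le\|G-G_k\|_\xi+\epsilon\|G\|_F. \tag{2}$$

They expected this to follow from a CUR decomposition of general matrices with the same core. The question has gained practical relevance, since a sample from (1) can now be drawn in $O(n)$ expected time [2].

### 1.2 Summary of Main Results

Put $k_\xi=1$ if $\xi=2$ and $k_\xi=k$ if $\xi=F$. The table gives the number of samples from (1) needed to guarantee (2) for every $G$, when $\epsilon\le1/140$, $k\le n$, and the failure probability is $10^{-3}$.

| Core | $\xi=2$ | $\xi=F$ | Range |
|---|---|---|---|
| $W_k^+$ | $\Theta(n/\epsilon^2)$ | $\Theta(n/\epsilon^2)$ | $n\ge3$; worst case over $k$, attained at $k=2$ |
| best core commuting with $W$ | $\Theta(\sqrt n/\epsilon^2)$ | $\Theta(\sqrt{nk}/\epsilon^2)$ | $k\ge3$ and $n\ge k_\xi^3/\epsilon^4$ |
| clipped core (Algorithm 1) | $O(\epsilon^{-2}\log\frac1\epsilon)$ | $O(k\epsilon^{-2}\log\frac k\epsilon)$ | all $n$ and $k$ |

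The first row answers the question of [7] negatively. It also reverses the expected comparison: with diagonal probabilities, the same core attains (2) for $\xi=2$ from $O(\sqrt n\,\epsilon^{-2}\log n)$ samples.

The second row is our main result. It covers truncation, thresholding, ridge regularization, shifts, and every other function of $W$, even one chosen after inspecting all of $G$. Apart from the factor $\epsilon^{-2}$, the lower bound also holds for every label-invariant distribution, and for every set of distinct columns used without rescaling.

The third row shows that an entrywise change to $W$ removes the obstruction. Its spectral bound is optimal among all cores in the worst case over $k$, and its Frobenius bound is optimal up to the logarithm for $k\ge2$. We also show that when rows are drawn independently of columns, thresholding $W$ suffices in the spectral norm without any clipping.

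### 1.3 Outline of the Paper

Sections 2 and 3 collect the tools we need. Section 4 proves the first two rows of the table, and Section 5 proves the dimension-free bounds. Section 6 relates the results to earlier work, and Section 7 lists two open problems.

## 2 Review of Relevant Linear Algebra

We write $A^{(j)}$ and $A_{(i)}$ for the columns and rows of $A$, and $|x|$ for Euclidean length. The singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are padded with zeros. The rank-$k$ truncated singular value decomposition (SVD) is $A_k$, with ties broken arbitrarily, and $A^+$ is the Moore–Penrose inverse. The symbol $\preceq$ denotes the semidefinite order, $J_h$ is the $h\times h$ matrix of ones, and $K$ is an absolute constant that may differ between statements.

We use Weyl's inequality, the Courant–Fischer theorem, and Mirsky's theorem that $A_k$ is a best rank-$k$ approximation in every unitarily invariant norm $\|\cdot\|$. For such a norm, let $\phi(k)$ be the norm of a matrix with $k$ singular values equal to one and the rest zero. Thus $\phi(k)=\sqrt{k_\xi}$ for $\xi=2,F$. If $\mathrm{rank}(M)\le3k$, then

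$$\|M\|\le3\phi(k)\|M\|_2. \tag{3}$$

## 3 Review of Random Sampling Tools

### 3.1 The Nyström Approximation as a Projection

Draw $i_1,\dots,i_c$ independently from a distribution $p$; we allow $c>n$. The sampling matrix $S$ has columns $e_{i_t}/\sqrt{cp_{i_t}}$, and $C=GS$, $W=S^TGS$.

Write $G=X^TX$, $H=XX^T$ and $\hat H=XSS^TX^T$. The proof of Lemma 1 in [7] shows that $CW_k^+C^T=X^TPX$, where $P$ projects onto the top $\min\{k,\mathrm{rank}(W)\}$ eigenvectors of $\hat H$. Therefore

$$\|G-CW_k^+C^T\|_\xi=\|(I-P)H(I-P)\|_\xi\le\|G-G_k\|_\xi+2\|H-\hat H\|_\xi. \tag{4}$$

For the inequality, replace $H$ by $\hat H$ and use $\|\hat H-\hat H_k\|_\xi\le\|\hat H-H_k\|_\xi$.

### 3.2 Dimension-Free Concentration

**Theorem 1** ([15, Theorem 7.7.1]) *Let $Z_t$ be independent symmetric random matrices with mean zero and $\|Z_t\|_2\le\ell$. Suppose $\sum_t\mathbf E[Z_t^2]\preceq V$, and let $v=\|V\|_2$. Then, for $u\ge\sqrt v+\ell/3$,*

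$$\mathbf{Pr}\Big[\lambda_{\max}\Big(\sum_tZ_t\Big)\ge u\Big]\le\frac{4\,\mathbf{Tr}(V)}{v}\exp\Big(\frac{-u^2/2}{v+\ell u/3}\Big).$$

**Lemma 1** *Let $Y_1,\dots,Y_c$ be independent copies of an SPSD matrix $Y$ with $\mathbf{Tr}(Y)\le b$ and $\mathbf EY\preceq I$, where $b\ge1$. For $0<u\le1$,*

$$\mathbf{Pr}\Big[\Big\|\frac1c\sum_tY_t-\mathbf EY\Big\|_2>u\Big]\le16b\,e^{-cu^2/(3b)}.$$

*Proof:* The bound is trivial unless $cu^2\ge4b$. In that case apply Theorem 1 to $\pm(Y_t-\mathbf EY)/c$ with $\ell=b/c$. The variance is at most $(b/c)\mathbf EY$. Raising its top eigenvalue to $b/c$ gives a matrix $V$ with $v=b/c$ and $\mathbf{Tr}(V)/v\le2b$. ◇

For example, let $\|G\|_F=1$ and use diagonal probabilities. Then $Y=X^{(i)}X^{(i)T}/p_i$ has trace $\mathbf{Tr}(G)\le\sqrt n$. By (4) and Lemma 1, the core $W_k^+$ satisfies (2) for $\xi=2$ with probability at least $1-\delta$ once $c\ge12\sqrt n\,\epsilon^{-2}\log(16\sqrt n/\delta)$.

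## 4 Cores That Commute with the Intersection Matrix

### 4.1 A Preliminary Result: the Truncated Core

**Theorem 2** *Let $n\ge3$, $c\ge1$ and $0<\epsilon\le1/4$. Use the probabilities (1) and the core $W_k^+$.*

*(a) For every nonzero SPSD matrix $G$, inequality (2) holds for all $k$ and both norms, except with probability at most $4n/(c\epsilon^2)$.*

*(b) For some $n\times n$ SPSD matrix $G$, inequality (2) with $k=2$ fails in both norms with probability at least $\frac1{300}\min\{1,n/(c\epsilon^2)\}$.*

Thus failure probability $\delta<1/300$ takes $\Theta(n/(\delta\epsilon^2))$ samples.

*Proof:* Normalize $\|G\|_F=1$, so that $p_i\ge G_{ii}^2$. Then

$$\mathbf E\|H-\hat H\|_F^2\le\frac1c\sum_{i:\,p_i>0}\frac{G_{ii}^2}{p_i}\le\frac nc,$$

and (a) follows from (4) and Markov's inequality.

For (b), let

$$G=\mathbf{diag}(a,2\epsilon,t,\dots,t),\qquad t=\min\Big\{\frac1{5c\epsilon},\frac\epsilon{2\sqrt n}\Big\},$$

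where $a\ge2\epsilon$ is chosen so that $\|G\|_F=1$. The last $n-2$ indices have total probability $\mu=(n-2)t^2\le\epsilon^2/4$, and $\|G-G_2\|_\xi\le\epsilon/2$. Take $X=G^{1/2}$. If index $i$ is drawn $n_i$ times, then $\hat H$ is diagonal with $\hat H_{ii}=n_i/(cG_{ii})$. By (4), the error is at least $2\epsilon$, and so (2) fails, whenever $P$ annihilates a unit vector in $\mathrm{span}(e_1,e_2)$.

If $c\epsilon^2\le1/5$, then $n_2=0$ with probability at least $1-4c\epsilon^2\ge1/5$, and in that event $Pe_2=0$.

Otherwise $c\mu\ge cnt^2/3\ge\frac1{75}\min\{1,n/(c\epsilon^2)\}$. Some index $j\ge3$ is drawn with probability at least $\frac12\min\{1,c\mu\}$, and then $\hat H_{jj}\ge5\epsilon$. Condition on which trials draw indices $j\ge3$. The mean of $\hat H_{22}$ is at most $2\epsilon/(1-\mu)\le5\epsilon/2$, so $\hat H_{22}<\hat H_{jj}$ with conditional probability at least $1/2$.

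In this event either $Pe_2=0$, or the range of $P$ contains the eigenvector $e_j$, whose eigenvalue is larger. In the second case $P$ has rank at most one on $\mathrm{span}(e_1,e_2)$. Either way (2) fails. ◇

The same effect occurs for normalized data. Let $\sqrt n\le c\le n/40$ and $G=J_{2c}\oplus I_{n-2c}$, which describes one cluster and many outliers. An outlier is drawn with probability at least $1-(1+\frac{n-2c}{4c^2})^{-c}\ge0.9$. It gives $W$ an eigenvalue of at least $\|G\|_F^2/c$, while the cluster gives at most half of that. So $W_1$ discards the cluster, and the error is at least $2c\ge\|G-G_1\|_\xi+\|G\|_F/\sqrt5$.

### 4.2 The Main Theorem

In these examples $W$ has the right eigenvectors in the wrong order, so a better rule for its eigenvalues might be expected to help. The most general such rule produces $\sum_j\alpha_j(Cz_j)(Cz_j)^T$, where the $z_j$ form an orthonormal eigenbasis of $W$ and the $\alpha_j$ are arbitrary. The vectors $Cz_j$ are the Nyström extensions of the eigenvectors, up to scale. Every such core commutes with $W$.

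Call a distribution *label-invariant* if $p_{\pi(i)}=p_i$ for every permutation $\pi$ that preserves $G$. Uniform, diagonal, length-squared and ridge leverage score probabilities are all label-invariant.

**Theorem 3** *Let $3\le k\le n$, $0<\epsilon\le1/140$ and $\xi\in\{2,F\}$. There is an $n\times n$ SPSD matrix $G$ with the following properties for every $c$. Say that a sample succeeds if some $U$ with $UW=WU$ satisfies (2).*

*(a) Under the probabilities (1), the sample succeeds with probability at most $Kc\epsilon^2/\sqrt{nk_\xi}$.*

*(b) Under any label-invariant distribution, it succeeds with probability at most $Kc/\sqrt{nk_\xi}$.*

*(c) If $C$ and $W$ are formed from distinct columns without rescaling, then no choice of fewer than $\sqrt{nk_\xi}/K$ columns succeeds.*

The core may have any rank and may depend on $G$ in any way. Even so, the plain generalized inverse matches part (a) when $n$ is large.

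**Theorem 4** *Let $G$ be a nonzero $n\times n$ SPSD matrix, let $k\ge1$ and $0<\epsilon,\delta\le1$, and use the probabilities (1). If*

$$c\ge10\Big(\frac{\sqrt{nk_\xi}}{\epsilon^2}+\frac{k_\xi^2}{\delta\epsilon^4}\Big),$$

*then with probability at least $1-\delta$ the core $W^+$ satisfies (2) with $4\epsilon$ in place of $\epsilon$.*

### 4.3 Proof of Theorem 3

We use pairs of correlated clusters and add a small diagonal term to one cluster of each pair. This term barely affects $G$, but it dominates $W$ and keeps the eigenvectors of $W$ from mixing the two clusters.

Let $b=1$ if $\xi=2$ and $b=\lfloor(k-1)/2\rfloor$ if $\xi=F$, so that $b\ge k_\xi/4$. Put

$$h=\Big\lfloor\frac{n-1}{2b}\Big\rfloor\ge\frac n{6b},\qquad\nu=\frac1{40},\qquad\beta=\frac{40\epsilon}{\sqrt b},$$

and define the $2h\times2h$ block

$$B=\frac\beta h\begin{pmatrix}2J_h&J_h\\J_h&2J_h\end{pmatrix}+\frac{\beta\nu}{\sqrt h}\begin{pmatrix}I_h&0\\0&0\end{pmatrix}. \tag{5}$$

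The squared column lengths sum to at most $6\beta^2$ over the first half of $B$, and to $5\beta^2$ over the second half. Since $11b\beta^2<1$, we may let $G$ be the direct sum of $b$ copies of $B$, one positive scalar, and a zero block, with $\|G\|_F=1$.

Deleting the second term of (5) from every copy leaves a matrix of rank $2b+1\le k$. Hence

$$\|G-G_k\|_\xi\le\beta\nu\sqrt b=\epsilon. \tag{6}$$

Fix one copy of $B$. Let the columns of $V\in\mathbb R^{n\times2}$ be the indicator vectors of its two halves, divided by $\sqrt h$. Say that $U$ *resolves* this copy if $\|V^T(G-CUC^T)V\|_2\le\beta/10$. Write the columns of $S$ as $\sqrt{w_t}\,e_{i_t}$. For $g=1,2$, define $\omega_g\ge0$ by

$$\omega_g^2=\frac1h\sum_{t:\ i_t\text{ in half }g}w_t.$$

**Lemma 2** *Suppose that the indices drawn from the first half are distinct and have a common weight $w$. If a matrix commuting with $W$ resolves the copy, then $\omega_1,\omega_2>0$ and*

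$$\Delta:=\nu w/\sqrt h\le8(\omega_1^2+\omega_2^2). \tag{7}$$

*Proof:* Let

$$Q=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\tilde Q=Q+\frac\nu{\sqrt h}e_1e_1^T.$$

Then $GV=\beta V\tilde Q$ and $\tilde Q\succeq Q\succeq I$. If some $\omega_g$ is zero, then $V^TC=\beta\tilde QV^TS$ has rank at most one, and the error on the copy is at least $\beta$. So both are positive, and $S^TV=Z\Omega$, where $\Omega=\mathbf{diag}(\omega_1,\omega_2)$ and $Z$ has orthonormal columns.

By the assumption on the first half, (5) gives

$$WZ=ZW_0,\qquad W_0=\beta(\Omega Q\Omega+\Delta e_1e_1^T).$$

Since $W$ and $W_0$ are symmetric and $UW=WU$, the matrix $U_0=Z^TUZ$ commutes with $W_0$. Put $M=\beta\Omega U_0\Omega$. The $(1,2)$ entry of $U_0W_0=W_0U_0$, multiplied by $\omega_1\omega_2$, gives

$$M_{12}\,(\Delta+2\omega_1^2-2\omega_2^2)=M_{11}\omega_2^2-M_{22}\omega_1^2. \tag{8}$$

On the other hand,

$$V^T(G-CUC^T)V=\beta\tilde Q(\tilde Q^{-1}-M)\tilde Q.$$

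As the copy is resolved, $\|M-\tilde Q^{-1}\|_2\le1/10$, and so $\|M-Q^{-1}\|_2\le1/10+\nu=1/8$. The matrix $Q^{-1}$ has diagonal entries $2/3$ and off-diagonal entries $-1/3$. Thus $|M_{12}|\ge1/6$ and $0\le M_{11},M_{22}\le1$. Substituting in (8) proves (7). ◇

Suppose that $U$ satisfies (2). By (6), its error is at most $2\epsilon$. An unresolved copy has error greater than $4\epsilon/\sqrt b$, and for $\xi=F$ the squares of these errors add. So $U$ resolves at least $3b/4$ copies.

Now sample from a label-invariant distribution. All first halves have the same total probability $\mu\le1/b$, spread uniformly. If $\mu=0$ no copy is resolved, so assume $\mu>0$. Put $x=c\mu/\sqrt h$. Then $w=h/(c\mu)$ and $\Delta=\nu/x$.

In a given first half, an index is repeated with probability at most $\binom c2\mu^2/h\le x^2/2$. Since $\mathbf E\,\omega_g^2\le1$, inequality (7) holds with probability at most $16/\Delta=640x$. By Lemma 2, a given copy can be resolved by a commuting core with probability at most $\min\{1,640x+x^2/2\}\le641x$. Markov's inequality, applied to the number of such copies, gives

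$$\mathbf{Pr}[\text{the sample succeeds}]\le900\,c\mu/\sqrt h.$$

Part (b) follows from $\mu\le1/b$ and $b\sqrt h\ge\sqrt{nk_\xi/24}$. Under (1) we have $\mu\le6\beta^2=9600\epsilon^2/b$, which gives part (a).

In part (c) all weights equal one. By (7), each resolved copy contains at least $\sqrt h/320$ chosen columns, so $c\ge3b\sqrt h/1280$. ◇

### 4.4 Proof of Theorem 4

Let $\|G\|_F=1$, $T=\sqrt n/\epsilon$ and $\lambda=\epsilon/\sqrt{k_\xi}$, so that $c\ge10(T/\lambda+\lambda^{-4}/\delta)$.

Call $i$ *light* if $G_{ii}>Tp_i$. Since $G_{ii}\le\sqrt{p_i}$, a light index has $p_i<T^{-2}$. The light columns therefore have total squared length at most $\epsilon^2$. Split $H=H_0+H_1$, where $H_0$ is the sum of $X^{(i)}X^{(i)T}$ over light $i$. Then $\|H_0\|_F\le\epsilon$.

Let $y_t=X^{(i_t)}/\sqrt{p_{i_t}}$ if $i_t$ is not light, and $y_t=0$ otherwise. Then

$$\mathbf E\,y_ty_t^T=H_1,\qquad|y_t|^2\le T,\qquad y_t^TH_1y_t\le|G^{(i_t)}|^2/p_{i_t}=1.$$

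Put $F=H_1^{1/2}(H_1+\lambda I)^{-1}$, so that $|Fy_t|\le1/\lambda$ and $FH_1F\preceq I$. Define $Y_t=(y_ty_t^T-H_1)F$ and $Y=\frac1c\sum_tY_t$. The $Y_t$ are independent with mean zero, and

$$\|Y_t\|_F\le2\sqrt T/\lambda,\qquad\mathbf E\,Y_t^TY_t\preceq TI,\qquad\mathbf E\,Y_tY_t^T\preceq\lambda^{-2}H_1.$$

In particular $\mathbf E\,Y^TY\preceq(\lambda/10)I$. For $s\ne t$ we have $\mathbf E\|Y_s^TY_t\|_F^2=\|\mathbf E\,Y_tY_t^T\|_F^2\le\lambda^{-4}$.

The centered terms $Y_t^TY_t-\mathbf E\,Y_t^TY_t$ and $Y_s^TY_t+Y_t^TY_s$, $s<t$, are pairwise uncorrelated. Hence

$$\mathbf E\|Y^TY-\mathbf E\,Y^TY\|_F^2\le\frac{16T^2}{\lambda^4c^3}+\frac2{\lambda^4c^2}\le0.04\,\delta\lambda^2.$$

By Markov's inequality, $\|Y\|_2^2\le\lambda$ with probability at least $1-\delta$.

For the core $W^+$, the projector $P$ in (4) fixes every $y_t$, so $(I-P)H_1F=-(I-P)Y$. Also $\|H_1^{1/2}-H_1F\|_2=\lambda\|F\|_2\le\sqrt\lambda/2$. Thus $\|(I-P)H_1^{1/2}\|_2\le\frac32\sqrt\lambda$.

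The $j$-th eigenvalue of $(I-P)H_1(I-P)$ is therefore at most $\min\{9\lambda/4,\sigma_j(G)\}$, and its $\xi$-norm is at most $\|G-G_k\|_\xi+9\epsilon/4$. Adding $\|H_0\|_F\le\epsilon$ completes the proof. ◇

## 5 Removing the Dependence on the Dimension

### 5.1 The Algorithm and Its Guarantees

The proof of Theorem 3 uses two facts: the core respects the eigenvectors of $W$, and the rows are the same as the columns. We now show that dropping either one allows a dimension-free bound.

Let $A\in\mathbb R^{m\times n}$ be nonzero, and put $p_i=|A_{(i)}|^2/\|A\|_F^2$ and $q_j=|A^{(j)}|^2/\|A\|_F^2$.

> **Data:** $A$, a rank $k\le\min\{m,n\}$, a sample size $c$, and $\eta\in(0,1/2]$.
>
> **Result:** A matrix $\tilde A$ of rank at most $k$.
>
> - Draw sampling matrices $S_1$ from $p$ and $S_2$ from $q$, with $c$ trials each. Draw them independently, or, if $A$ is symmetric, optionally take $S_1=S_2$.
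> - Set $C=AS_2$, $R=S_1^TA$ and $W=S_1^TAS_2$.
> - Form $\bar W$ by clipping each entry of $W$ to $[-\theta,\theta]$, where $\theta=\|A\|_F/(c\eta)$.
> - Let $r$ be the smaller of $k$ and the number of singular values of $\bar W$ above $36\eta\|A\|_F$.
> - Return $\tilde A=C\bar W_r^+R$.
>
> **Algorithm 1:** The CLIPPED APPROXIMATION algorithm.

**Theorem 5** *Let $0<\delta<1$ and $c\ge K\eta^{-2}\log(1/(\eta\delta))$. With probability at least $1-\delta$, for every $k$ and every unitarily invariant norm,*

$$\|A-\tilde A\|\le\|A-A_k\|+K\eta\,\phi(k)\|A\|_F.$$

*If $A$ is SPSD and $S_1=S_2$, then on the same event $\tilde A=C\bar W_r^+C^T$ is SPSD.*

Taking $\eta=\epsilon/(K\sqrt{k_\xi})$ gives the third row of the table.

**Theorem 6** *Let $c$ be as in Theorem 5, and let $S_1,S_2$ be independent. Let $r$ be the number of singular values of the unclipped matrix $W$ above $\eta\|A\|_F$. With probability at least $1-\delta$,*

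$$\|A-CW_r^+R\|_2\le K\eta\|A\|_F.$$

Two standard examples show that no core can do much better when $\epsilon,\delta<1/2$.

- Take $G=I_d$ and $k=d=\lceil\epsilon^{-2}\rceil-1$. Then (2) requires every column to be drawn, which takes $\Omega(\epsilon^{-2}\log(1/(\epsilon\delta)))$ trials by the coupon collector bound; compare [13].
- For $k\ge2$, take $G=\mathbf{diag}(a,t,\dots,t)$ of order $k$, with $\|G\|_F=1$ and $(k-1)t^2=4\epsilon^2$. For $\xi=F$, three quarters of the last $k-1$ indices must be drawn. They receive $4c\epsilon^2$ trials on average, so $c=\Omega(k/\epsilon^2)$.

### 5.2 Proof of Theorem 5

Normalize $\|A\|_F=1$ and ignore zero rows and columns. Let $L=V_1\Sigma V_2^T$ be the part of the SVD of $A$ with singular values above $\eta$. The rows and columns of $L$ and of $A-L$ are no longer than those of $A$. Put $W_L=S_1^TLS_2$.

**Lemma 3** *With probability at least $1-\delta$, the following hold.*

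*(a) For all $z$, $\big|\,|S_1^TLz|^2-|Lz|^2\big|\le\frac\eta2|Lz||z|$, and likewise for $S_2$ and $L^T$.*

*(b) $\|(A-L)S_2\|_2\le\sqrt2\eta$ and $\|S_1^T(A-L)\|_2\le\sqrt2\eta$.*

*(c) $\|\bar W-W_L\|_2\le18\eta$.*

*Proof:* (a) For each power of two $s\in[\eta/2,1]$, apply Lemma 1 to $yy^T$, where $y=(L^TL+s^2I)^{-1/2}L_{(i)}^T/\sqrt{p_i}$, with $b=s^{-2}$ and $u=\eta/(5s)$. Except with total probability $O(\eta^{-2}e^{-c\eta^2/75})$, all these $s$ and all $z$ satisfy

$$\big|\,|S_1^TLz|^2-|Lz|^2\big|\le\frac\eta{5s}\big(|Lz|^2+s^2|z|^2\big).$$

We may assume that $z\ne0$ lies in the row space of $L$, so that $\rho=|Lz|/|z|\in[\eta,1]$. Choose $s\in(\rho/2,\rho]$ and use $\rho/s+s/\rho\le5/2$.

(b) Put $\gamma=16\eta^{-2}e^{-c\eta^2/3}$. Lemma 1 with $u=1$ shows that, for any fixed matrix $N$,

$$\|N\|_2\le\alpha\eta\ \text{ and }\ |N^{(j)}|^2\le\alpha^2q_j\ \text{ for all }j\quad\Longrightarrow\quad\mathbf{Pr}\big[\|NS_2\|_2>\sqrt2\alpha\eta\big]\le\gamma. \tag{9}$$

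The same holds for rows and $S_1$. Take $N=A-L$ and $\alpha=1$.

(c) We have $\bar W=S_1^T\bar AS_2$, where $\bar A_{ij}$ is $A_{ij}$ clipped at magnitude $\sqrt{p_iq_j}/\eta$. Note that $|A_{ij}-\bar A_{ij}|\le\eta A_{ij}^2/\sqrt{p_iq_j}$. For unit vectors $x,y$, the Cauchy–Schwarz inequality gives

$$|x^T(A-\bar A)y|\le\eta\Big(\sum_{i,j}\frac{x_i^2A_{ij}^2}{p_i}\Big)^{1/2}\Big(\sum_{i,j}\frac{y_j^2A_{ij}^2}{q_j}\Big)^{1/2}=\eta.$$

Also $L=AL^+A$, so $|L_{ij}|\le\sqrt{p_iq_j}/\eta$. Therefore $N=\bar A-L$ satisfies

$$\|N\|_2\le2\eta,\qquad|N_{(i)}|^2\le4p_i,\qquad|N^{(j)}|^2\le4q_j,\qquad|N_{ij}|\le2\sqrt{p_iq_j}/\eta.$$

We must bound $\Xi=S_1^TNS_2$. Its entries have magnitude at most $2/(c\eta)$, so $\|\Xi\|_2\le2/\eta$ always.

First let $S_1,S_2$ be independent. By (9), $\|NS_2\|_2\le\sqrt8\eta$ except with probability $\gamma$. For each $i$, the ratio $|(NS_2)_{(i)}|^2/(4p_i)$ is an average of independent variables in $[0,\eta^{-2}]$ with mean at most one. By Lemma 1 it exceeds $2$ with probability at most $\gamma$. Set to zero the rows of $NS_2$ for which it does. Except with probability $c\gamma$, none of them is drawn by $S_1$. Conditioning on $S_2$ and applying (9) to the resulting matrix with $\alpha=\sqrt8$ gives

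$$\mathbf{Pr}[\|\Xi\|_2>4\eta]\le(c+2)\gamma.$$

Now let $S_1=S_2$. The diagonal of $\Xi$ has norm at most $2/(c\eta)\le\eta$. For the off-diagonal part $\Xi_o$ we decouple as in [4]. We have $\Xi_o=4\,\mathbf E_D[D\Xi(I-D)]$, where $D$ is diagonal with independent fair $0/1$ entries. For fixed $D$, the matrix $D\Xi(I-D)$ has the same distribution as in the independent case. By Jensen's inequality,

$$\mathbf E\,(\|\Xi_o\|_2-16\eta)_+\le8(c+2)\gamma/\eta.$$

So $\|\Xi_o\|_2\le17\eta$ except with probability $8(c+2)\gamma/\eta^2$.

The failure probabilities sum to $O(c\eta^{-4}e^{-c\eta^2/75})$, which is at most $\delta$ for large $K$. ◇

The rest of the argument is deterministic. Write $M\approx M'$ if $\|M-M'\|_2=O(\eta)$. Write $M\sim M'$ if $\sigma_j(M)=\sigma_j(M')+O(\eta)$ for all $j$. All implied constants are absolute.

Let $F_g=S_g^TV_g$ for $g=1,2$. Lemma 3(a) gives $\frac12I\preceq F_g^TF_g\preceq\frac32I$. Thus $\Phi=V_1F_1^+$ and $\Psi=(V_2F_2^+)^T$ have norm at most $\sqrt2$. Since $W_L=F_1\Sigma F_2^T$, we have $\Phi W_L=LS_2$, $W_L\Psi=S_1^TL$ and $\Phi W_L\Psi=L$. By Lemma 3(b,c),

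$$C\approx\Phi\bar W,\qquad R\approx\bar W\Psi,\qquad A\approx\Phi\bar W\Psi. \tag{10}$$

Expanding the product and using $\|\bar W_r^+\|_2\le1/\eta$, we obtain

$$\tilde A=C\bar W_r^+R\approx\hat A:=\Phi\bar W_r\Psi. \tag{11}$$

The maps $\Phi$ and $\Psi$ may distort lengths by a constant factor. The next two lemmas show that they nevertheless preserve the truncated SVD up to $O(\eta)$.

**Lemma 4** *If $M$ is $\bar W$, $\bar W_r$ or $\bar W-\bar W_r$, then $\Phi M\Psi\sim M$.*

*Proof:* Lemma 3(a) implies $\big||S_1^TLz|-|Lz|\big|\le\eta|z|/2$. By the Courant–Fischer theorem, $LQ\sim S_1^TLQ$ whenever $\|Q\|_2=O(1)$, and similarly $QL\sim QLS_2$. Write $M=P_1\bar W=\bar WP_2$ with orthogonal projectors $P_1,P_2$. Then

$$\Phi M\Psi\approx(\Phi P_1F_1V_1^T)L\sim\Phi P_1W_L\approx\Phi W_LP_2=L(V_2F_2^TP_2)\sim W_LP_2\approx M.$$

◇

**Lemma 5** *The matrix $\hat A$ has rank $r$. If $P$ and $P'$ project onto its column and row spaces, then $P(A-\hat A)\approx0$ and $(A-\hat A)P'\approx0$.*

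*Proof:* Assume $r\ge1$. Let $\bar W_r=Y\Gamma Z^T$ be a compact SVD, and put $s=\sigma_r(\bar W)>36\eta$. For a unit vector $x$, the vector $Yx=\bar WZ\Gamma^{-1}x$ is within $18\eta/s<1/2$ of the range of $F_1$. Hence $|\Phi Yx|\ge1/3$, and likewise $|\Psi^TZx|\ge1/3$. So $\hat A$ has rank $r$, and its column space is the range of $\Phi Y$.

The matrices $Q_1=sV_2F_2^TZ\Gamma^{-1}$ and $Q_2=V_2F_2^T(I-ZZ^T)\Psi$ have norm $O(1)$, and

$$LQ_1\approx s\Phi Y,\qquad S_1^TLQ_1\approx sY,$$

$$LQ_2\approx\Phi(\bar W-\bar W_r)\Psi\approx A-\hat A,\qquad S_1^TLQ_2\approx(\bar W-\bar W_r)\Psi.$$

Every matrix in these relations has norm $O(s)$. Lemma 3(a) gives

$$\pm L^T(S_1S_1^T-I)L\preceq\frac\eta{4s}(L^TL+s^2I).$$

Thus $(LQ_1)^TLQ_2$ and $(S_1^TLQ_1)^TS_1^TLQ_2$ differ by $O(\eta s)$. Since $Y^T(\bar W-\bar W_r)=0$, the second product has norm $O(\eta s)$. Dividing by $s$ shows that $(\Phi Y)^T(A-\hat A)\approx0$.

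As $\sigma_r(\Phi Y)\ge1/3$, it follows that $P(A-\hat A)\approx0$. Transposing the argument proves the other relation. ◇

To finish, let $D=(I-P)(A-\hat A)(I-P')$. By Lemma 5, $A-\hat A-D$ has rank at most $2r$ and spectral norm $O(\eta)$. If $r\ge1$, Lemma 4 gives

$$\|D\|_2\le\sigma_{r+1}(\bar W)+O(\eta)\le\sigma_r(\hat A)+O(\eta).$$

Increase the $r$ nonzero singular values of $\hat A$ by $O(\eta)$ to obtain $\hat A'$ with $\sigma_r(\hat A')\ge\|D\|_2$. Then $\hat A'$ is a rank-$r$ truncated SVD of $A'=\hat A'+D$. Moreover, $A-A'$ has rank at most $3r$ and spectral norm $O(\eta)$. By (3), (11) and Mirsky's theorem,

$$\|A-\tilde A\|\le\|D\|+O(\eta)\phi(k)\le\|A'-A_r\|+O(\eta)\phi(k)\le\|A-A_r\|+O(\eta)\phi(k).$$

The final bound is trivial when $r=0$.

If $r<k$, then $\sigma_{r+1}(\bar W)\le36\eta$. Lemma 4 and (10) give $\sigma_{r+1}(A)=O(\eta)$, so $\|A_k-A_r\|=O(\eta)\phi(k)$. This proves the error bound.

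Finally, if $A$ is SPSD and $S_1=S_2$, then $W_L\succeq0$, so $\bar W\succeq-18\eta I$. All retained eigenvalues of $\bar W$ are therefore positive. ◇

### 5.3 Proof of Theorem 6

We construct a map $\Phi$ that ignores the rows of $W$ carrying too much noise. Keep the notation above, and put $N=A-L$. Let $v_i^T$ be the $i$-th row of $V_1=AV_2\Sigma^{-1}$, so that $|v_i|^2\le p_i/\eta^2$. For $j$ drawn from $q$, the matrix

$$Y=\sum_i\frac{N_{ij}^2}{p_iq_j}v_iv_i^T$$

has $\mathbf{Tr}(Y)\le\eta^{-2}$ and $\mathbf EY\preceq I$. By Lemma 1, except with probability $\gamma$,

$$\sum_i\frac{|(NS_2)_{(i)}|^2}{p_i}v_iv_i^T\preceq2I.$$

Let $\Pi$ be the coordinate projector onto the rows with $|(NS_2)_{(i)}|^2\le8p_i$. Then $V_1^T\Pi V_1\succeq\frac34I$.

Condition on an $S_2$ for which this holds and $\|NS_2\|_2\le\sqrt2\eta$. Put $F=S_1^T\Pi V_1$. Lemma 1 with $u=1/4$ gives $F^TF\succeq I/2$, and (9) gives $\|S_1^T\Pi NS_2\|_2\le4\eta$. These events and Lemma 3(b) fail with total probability $O(\eta^{-2}e^{-c\eta^2/48})$.

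Let $\Phi=V_1F^+$, which has norm at most $\sqrt2$. Zero rows of $F$ give zero columns of $F^+$, so $\Phi S_1^T=\Phi S_1^T\Pi$. Hence $\Phi S_1^TL=L$ and $\Phi W\approx LS_2\approx C$.

Exchanging rows and columns gives a matrix $\Psi$ of norm at most $\sqrt2$ with $LS_2\Psi=L$ and $W\Psi\approx R$. So (10) holds with $W$ in place of $\bar W$. As in (11),

$$CW_r^+R\approx\Phi W_r\Psi\approx\Phi W\Psi\approx A.$$

◇

## 6 Discussion

### 6.1 Relationship to Earlier Nyström Lower Bounds

Wang and Zhang [16] proved lower bounds for the core $W^+$ using direct sums of matrices $(1-\alpha)I+\alpha J$. With $\alpha$ of order $n^{-1/2}$, their example forces $\Omega(\sqrt n)$ columns in (2). The impossibility of a dimension-free bound for $W^+$ and $W_k^+$ is thus implicit in their work.

In that example, however, the identity term only shifts the spectrum of $W$, and a commuting core can undo the shift. Our block (5) develops their construction by giving two correlated clusters different shifts, which changes the eigenvectors. Theorems 2–4 also determine the exact orders and show that $W_k^+$ and $W^+$ need different powers of $n$. The poor behavior of (1) agrees with the experiments of Kumar, Mohri and Talwalkar [11], which favored uniform sampling.

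### 6.2 Relationship to Eigenvalue Estimation

Bhattacharjee et al. [1] observed that rescaling can create spurious eigenvalues in $W$, and they remove them by zeroing selected entries. That effect is the mechanism in Theorem 2(b), and our clipping step is a variant of their remedy. Swartworth and Woodruff [14] sharpened the analysis with a scale-dependent subspace embedding, of which Lemma 3(a) is a version. Menand, Waingarten and Woodruff [12] made the analysis dimension-free. Lemma 3 is close to these results, and we claim no novelty for it.

Bhattacharjee, Musco and Rutkowski [3] extended this line of work to eigenvectors and to a thresholded Nyström approximation. They obtain spectral-norm guarantees with a sample size that is optimal up to logarithmic factors. Theorem 5 gives a prescribed rank $k$, comparison with $A_k$ with leading constant one in every unitarily invariant norm, and the optimal spectral-norm sample size. Lemmas 4 and 5 supply the additional argument. Theorem 3 shows that, when rows and columns coincide, filtering the eigenvalues of $W$ cannot replace the entrywise step.

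### 6.3 Relationship to CUR Decompositions

The length-squared CUR decomposition of [6] uses order $k/\epsilon^4$ columns for the Frobenius norm, and its core is more involved than $W_k^+$. A weighted inverse of the intersection is known to work under leverage score sampling [8]. Thresholded inverses go back to [10] and were analyzed for uniform sampling of incoherent matrices in [5]. Theorem 6 needs neither singular vectors nor incoherence.

The threshold in Theorem 6 cannot be replaced by a prescribed rank. For $c\ge2$, let

$$A=(a)\oplus\begin{pmatrix}t&\zeta\\\zeta&t\end{pmatrix},\qquad0<\zeta<t,\qquad t^2+\zeta^2=\frac1{4c},\qquad\|A\|_F=1.$$

With probability at least $1/64$, row $2$ and column $3$ are each drawn once, and every other trial draws index $1$. The $(3,2)$ entry of $CW_2^+R$ is then $t^2/\zeta$, which is unbounded as $\zeta\to0$.

Under length-squared sampling, the CUR statement suggested in [7] is therefore false for prescribed $k$, but true in the spectral norm when the rank is set by a threshold. By Theorem 3, even this true version has no Nyström counterpart.

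## 7 Conclusion

With length-squared probabilities, the cost of the error scale $\|G\|_F$ depends on the core. In the worst case it is linear in $n$ for $W_k^+$, of order $\sqrt n$ for the best core commuting with $W$, and independent of $n$ after clipping and thresholding.

Two questions remain. First, we do not know whether the logarithm in the Frobenius bound for Algorithm 1 can be removed. Second, Theorem 3 does not cover rescaled samples from distributions that deliberately treat symmetric data points differently. It would be interesting to know whether such distributions always allow a commuting core with a dimension-free sample size.
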